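\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calE}{\mathcal{E}}
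\newcommand{\calL}{\mathcal{L}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\title[Operator Learning for Monotone Mean-Field Games with Many States]{Operator Learning for Monotone Finite-State Mean-Field Games: Polynomial Complexity in the Number of States at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The flow map of a finite-state mean-field game (MFG) sends an initial distribution and a pair of mean-field costs to the equilibrium value function. Known guarantees for learning it are exponential in the number $d$ of states. We study the dependence on $d$ for separable control costs that are strongly convex relative to entropy, and for mean-field costs that are bounded, Lasry--Lions monotone and Lipschitz in total variation, with all constants independent of $d$. On this whole infinite-dimensional class, one ReLU network of size $d^{\calO(\eps^{-2})}$ computes to accuracy $\eps$ the equilibrium flow and, up to an additive constant, the value function. It reads the costs only at populations of $\calO(\eps^{-2})$ players. When total jump rates are bounded, the number of measurements is optimal for all $d$ and small $\eps$, up to polynomial factors and a constant rescaling of $\eps$. In the same setting the complexity is exponential in $d$ if monotonicity is dropped or if the additive constant is required. For affine families with $k$ parameters whose rates are all bounded below, size $(k+1)^2d^{\calO(1)}e^{\calO(\eps^{-2})}$ suffices. We also prove corresponding bounds on the number of training samples. The main tool is a dimension-free interpolation theorem for monotone maps on the simplex.
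\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}
Mean-field games (MFGs) \cite{HMC,LL} describe Nash equilibria in large populations of interchangeable players. With $d$ states, an equilibrium solves a forward--backward system of $2d$ ordinary differential equations, and Lasry--Lions monotonicity of the costs makes it unique \cite{GMS,BC,CP,CD}. In applications the states are often nodes of a network or cells of a grid, so $d$ is large.

Hofgard, Cohen and Lauri\`ere \cite{HCL} proposed to solve many such games at once by learning the \textbf{flow map}, which sends the initial distribution and the costs to the value function. For a family with $k$ parameters they prove a mean squared error of order $n^{-1/(d+k+4)}\log n$ from $n$ samples. To guarantee accuracy $\eps$, this bound asks for at least $\eps^{-2(d+k+4)}$ samples. They report that training becomes unstable beyond $d=10$, relate this to their bound, and leave infinite-dimensional classes of costs to future work. This raises a basic question about the method: is the cost of learning a flow map really exponential in $d$?

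We answer it for separable control costs that are strongly convex relative to entropy (Assumption~\ref{asmp:control}) and for bounded mean-field costs that are Lipschitz in total variation, with constants independent of $d$. The analysis in \cite{HCL} uses monotonicity to show that the flow map is Lipschitz, and then uses only Lipschitz continuity. We show that this property alone does leave an exponential cost. Monotonicity, however, has a second consequence. Up to an additive constant and an error $\eps$, a monotone Lipschitz cost is determined by its values at populations of $\calO(\eps^{-2})$ players, however many states there are.

\medskip
\noindent\textbf{Main Contributions.} Under the assumptions just described, we prove the following.
\begin{itemize}
\item \textbf{Interpolation:} A monotone Lipschitz cost can be recovered, modulo constants and with error $\calO(M^{-1/2})$ uniformly in $d$, from its values at populations of fewer than $2M$ players (Theorem~\ref{thm:interp}). The same holds for the master field (Corollary~\ref{cor:master}).
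\item \textbf{Parametric complexity:} One network of size $d^{\calO(\eps^{-2})}$ approximates the flow map, modulo constants, for all initial distributions and all monotone running and terminal costs in the class (Theorem~\ref{thm:operator}). For affine families with $k$ parameters whose rates are all bounded below, size $(k+1)^2d^{\calO(1)}e^{\calO(\eps^{-2})}$ suffices (Theorem~\ref{thm:affine}). If the costs also have uniformly Lipschitz derivatives, $\eps^{-2}$ improves to $\eps^{-1}$ and the additive constant is recovered.
\item \textbf{Generalization error:} Empirical risk minimization succeeds, up to optimization error, with a comparable number of samples from any input distribution (Corollary~\ref{cor:gen}).
\item \textbf{Lower bounds:} For every control cost with bounded total jump rates, the order $d^{\Theta(\eps^{-2})}$ is optimal when $\eps$ is small and $d\ge\eps^{-3}$. The cost becomes $e^{\Omega(d)}$ without monotonicity, even if Picard iteration is a contraction. It is also $e^{\Omega(d)}$ if the additive constant is required. For the quadratic dynamics of \cite{HCL}, with $d\ge\eps^{-2}$ even, a factor $e^{\Omega(\eps^{-2})}$ is necessary (Theorem~\ref{thm:lower}).
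\end{itemize}

\noindent\textbf{Operator Learning.} Two obstacles should be kept apart. The \emph{curse of dimensionality} is exponential growth in $d$ at a fixed accuracy. The \emph{curse of parametric complexity} of Lanthaler and Stuart \cite{LS} is exponential growth in a power of $1/\eps$ for operators with infinite-dimensional inputs. They avoid the second for Hamilton--Jacobi equations in a fixed dimension. Theorem~\ref{thm:operator} avoids both: its bound is polynomial in $d$ for fixed $\eps$, and polynomial in $1/\eps$ for fixed $d$. It is not jointly polynomial, and Theorem~\ref{thm:lower} shows that no method with a fixed linear encoder can be.

\medskip
\noindent\textbf{Related Work.} The closest work is \cite{HCL}, from which we take the flow map and the supervised learning problem. Its assumptions are not contained in ours. It allows non-separable control costs and any Lipschitz dependence on the parameter, and it does not track the dependence of its constants on $d$. Neural methods for a single finite-state master equation are analyzed in \cite{CLZ}, and neural operators for linear-quadratic MFGs in \cite{FKY}. Shape constraints do not in general remove the curse of dimensionality, which persists for deterministic sampling of coordinatewise monotone or convex functions on the cube \cite{HNW}.

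Several of our tools are classical. Replacing a distribution by a small sample is Maurey's empirical method \cite{Pisier}, used for finite games in \cite{LMM}. For twice differentiable functionals, the bias of order $1/M$ that it creates is well known \cite{CST}, and the smooth case of Theorem~\ref{thm:interp} is a version of that fact. For Lipschitz functionals the bias can be of order one. Our proof that monotonicity makes it small combines Minty's device \cite{Minty} with a leave-one-out estimate of the kind used in \cite{BE}. The iteration inside our network is a form of mirror descent; see \cite{Perolat,IAA,BEVZ,GBDMO} for convergence results in monotone MFGs, including linear rates. Emulating a solver by a network is a standard technique, reviewed in \cite{LS}. Deriving lower bounds from bump functions and the VC dimension follows \cite{Yar}.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:background} gives the model and the assumptions. Section~\ref{sec:method} describes the encoder, the architecture and the training problem. Section~\ref{sec:guarantees} states the results, and Section~\ref{sec:examples} applies them to two models. The proofs are in Appendices~\ref{sec:picard} and~\ref{sec:proofs}.

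\section{Background}
\label{sec:background}
Let $d\ge2$ and let $\calP=\calP([d])$ be the probability simplex over $[d]=\{1,\dots,d\}$. We write $|\cdot|_q$ for the $\ell^q$ norm, $e_x$ for the standard basis vectors, $\one$ for the vector of ones, and $\N=\{0,1,\dots\}$.

\subsection{Finite-State MFGs}
\noindent\textbf{Controls and state dynamics.} A player jumps from $x$ to $y\ne x$ at a rate $\alpha_{xy}(t)$ chosen in an interval $\A_{xy}=[\underline a_{xy},\bar a_{xy}]$. A missing edge corresponds to $\A_{xy}=\{0\}$. The resulting Markov chain $X$ starts with law $\eta\in\calP$.

\medskip
\noindent\textbf{Cost function.} Against a population flow $\mu$, the player minimizes
\[
\E\Big[\int_0^T\Big(\sum_{y\ne X_t}f_{X_ty}(\alpha_{X_ty}(t))+F_{X_t}(\mu(t))\Big)dt+g_{X_T}(\mu(T))\Big].
\]
We call $f$ the \emph{control cost} and $F,g:\calP\to\R^d$ the \emph{mean-field costs}. The control cost is fixed, and the following is assumed throughout.

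\begin{assumption}
\label{asmp:control}
There are $\lambda,\bar a,\bar f>0$ such that, for all $x\neq y$, we have $\A_{xy}\subseteq[0,\bar a]$, the function $f_{xy}$ is continuous with $|f_{xy}|\le\bar f$, and $a\mapsto f_{xy}(a)-\lambda a\log a$ is convex on $\A_{xy}$.
\end{assumption}

This covers entropic costs. It also covers all bounded, uniformly strongly convex $f_{xy}$ when the rates on the edges are bounded away from zero. Some results concern one of two special cases. The game has \textbf{bounded total rates} if $\sum_{y\ne x}(\bar a_{xy}+\bar a_{yx})\le A$ for every $x$. It is \textbf{fully connected} if $\underline a_{xy}\ge\underline a>0$ for all $x\ne y$.

\begin{definition}
\label{def:class}
The class $\calM^1_L$ consists of the maps $\phi:\calP\to\R^d$ such that, for all $\eta,\nu\in\calP$,
\[
\langle\phi(\eta)-\phi(\nu),\eta-\nu\rangle\ge0,\qquad|\phi(\eta)|_\infty\le L,\qquad|\phi(\eta)-\phi(\nu)|_\infty\le L|\eta-\nu|_1.
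\]
The class $\calM^2_L$ consists of the continuously differentiable $\phi\in\calM^1_L$ that also satisfy $|(D\phi(\eta)-D\phi(\nu))v|_\infty\le L|\eta-\nu|_1|v|_1$ whenever $\sum_xv_x=0$.
\end{definition}

The first inequality is \textbf{Lasry--Lions monotonicity}. We assume neither strict monotonicity nor a potential structure. Below, $s\in\{1,2\}$ and $\eps\in(0,1/2]$. The letters $C,c$ denote positive constants that depend only on $T,\lambda,\bar a,\bar f,L$, and on $A$ or $\underline a$ in the two special cases. \emph{They never depend on $d$, $k$ or $\eps$.}

\medskip
\noindent\textbf{Forward--backward ODE system.} Let $H_{xy}(r)=\min_{a\in\A_{xy}}\{f_{xy}(a)+ar\}$, with minimizer $\gamma_{xy}(r)$. The function $H_{xy}$ is nondecreasing and $\bar a_{xy}$-Lipschitz. By strong convexity, $\gamma_{xy}$ is $(\bar a_{xy}/\lambda)$-Lipschitz. Put $\calH(u)_x=\sum_{y\ne x}H_{xy}(u_y-u_x)$, and let $Q(u)$ be the rate matrix with off-diagonal entries $\gamma_{xy}(u_y-u_x)$. An equilibrium is a solution of the \textbf{MFG system}
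\begin{equation}
\label{eqn:mfg}
\begin{cases}
-\dot u=\calH(u)+F(\mu),\qquad u(T)=g(\mu(T)),&\textbf{(HJB)}\\
\phantom{-}\dot\mu=\mu\,Q(u),\qquad\mu(0)=\eta.&\textbf{(KFP)}
\end{cases}
\end{equation}
For continuous $F,g$, a solution exists by the usual Schauder argument \cite{GMS,CD}. It is unique when $F,g$ are monotone; see Appendix~\ref{sec:picard}.

\subsection{Flow Maps and the Master Field}
\noindent\textbf{Flow map.} As in \cite{HCL}, the flow map is $\Phi(t,\eta,F,g):=u(t)$, where $(u,\mu)$ solves \eqref{eqn:mfg}. The \textbf{master field} $U(t,\eta)\in\R^d$ is the value $u(t)$ of the game that starts at time $t$ from $\eta$.

The equilibrium rates depend only on the differences $u_y-u_x$. We therefore use the seminorm
\[
|v|_\circ:=\min_{r\in\R}|v-r\one|_\infty=\tfrac12\max_{x,y}(v_y-v_x).
\]
An error $\eps$ in this seminorm changes each rate by at most $2\bar a\eps/\lambda$. To treat both classes together, we write $|\cdot|_{(1)}:=|\cdot|_\circ$ and $|\cdot|_{(2)}:=|\cdot|_\infty$.

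\medskip
\noindent\textbf{Cost parametrization.} An \textbf{affine family} in $\calM^s_L$ is an affine map $\kappa\mapsto(F_\kappa,g_\kappa)$ on $\R^k$, together with a Borel set $\calK\subseteq\R^k$ such that $F_\kappa,g_\kappa\in\calM^s_L$ for $\kappa\in\calK$. Its flow map is $(t,\eta,\kappa)\mapsto\Phi(t,\eta,F_\kappa,g_\kappa)$. The costs may be nonlinear in the distribution. The case $k=0$ is a single game.

\section{Learning Flow Maps from Small Populations}
\label{sec:method}
\noindent\textbf{Sampling method.} For an integer $M\ge1$, let $\calZ_M=\{z\in\N^d:M/2<|z|_1<2M\}$. A point $z\in\calZ_M$ describes a population of fewer than $2M$ players, with empirical distribution $z/|z|_1$. The costs enter the network through the linear encoder
\[
\calE_M(F,g):=\big(F(z/|z|_1),\,g(z/|z|_1)\big)_{z\in\calZ_M}.
\]
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[3/4,5/4]$ and vanishes outside $(1/2,2)$. Extend any $\phi:\calP\to\R^d$ to $\R^d_+$ by $\widetilde\phi(z)=\chi(|z|_1)\phi(z/|z|_1)$, with $\widetilde\phi(0)=0$. Its multilinear interpolant on the grid of mesh $1/M$ is
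\begin{equation}
\label{eqn:interp}
I_M\phi(m):=\sum_{z\in\N^d}w_z(m)\,\widetilde\phi(z/M),\qquad w_z(m):=\prod_{x\in[d]}(1-|Mm_x-z_x|)_+ .
\end{equation}
Only $z\in\calZ_M$ contribute. For $\sigma\in(0,1]$, define
\begin{equation}
\label{eqn:Lambda}
M_d(\sigma):=\Big\lceil\min\big\{\sigma^{-2},\sqrt d/\sigma\big\}\Big\rceil,\qquad\Lambda_d(\sigma):=\binom{d+2M_d(\sigma)}{d}.
\end{equation}
For $M=M_d(\sigma)$ we have $|\calZ_M|\le\Lambda_d(\sigma)$ and
\begin{equation}
\label{eqn:growth}
\Big(\frac d{2M}\Big)^{2M}\le\Lambda_d(\sigma)\le\min\big\{(d+1)^{2M},(2M+1)^d\big\}.
\end{equation}
Thus $\Lambda_d(\sigma)=d^{\Theta(\sigma^{-2})}$ for small $\sigma$ and $d\ge\sigma^{-3}$, while $\Lambda_d(\sigma)=\calO(\sigma^{-d})$ for fixed $d$.

\medskip
\noindent\textbf{Architecture.} An \emph{architecture} is a directed acyclic graph with ReLU hidden units and affine output units. Its \emph{size} is its number of weights and biases, and its \emph{depth} is the length of its longest path. A \emph{network} is an architecture with a choice of weights and biases. Our networks emulate Algorithm~\ref{alg:main}, which is Picard iteration with damping applied to the costs.

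\begin{algorithm}[h]
\caption{Damped Picard Iteration with Surrogate Costs}\label{alg:main}
\begin{algorithmic}[1]
\Require $\eta\in\calP$, surrogates $\widehat F,\widehat g$ (such as $I_MF,I_Mg$), damping $h$, number of iterations $J$, grid $t_i=iT/N$, clipping level $b$
\State $p_0\gets0$
\For{$j=0,\dots,J$}
\State Solve HJB with running cost $p_j(t)$ and terminal cost $p_j(T)$, then KFP, by Euler's method
\State Clip the coordinates of the resulting distributions to $[0,b]$, obtaining $m_0,\dots,m_N$
\State $q_j\gets\widehat F(m_i)$ on $[t_i,t_{i+1})$, and $q_j(T)\gets\widehat g(m_N)$
\State $p_{j+1}\gets(1-h)p_j+hq_j$
\EndFor
\State \Return the Euler solutions of HJB and KFP for the cost $q_J$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Training method.} Let $\xi$ denote $(t,\eta,F,g)$, or $(t,\eta,\kappa)$ for an affine family. The data are i.i.d.\ pairs $(\xi_i,y_i)$, where $\xi_i\sim\rho$ and $y_i$ is a numerical approximation of $\Phi(\xi_i)$. Over the networks $\Psi$ with a given architecture, one minimizes
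\begin{equation}
\label{eqn:loss}
\calL_n(\Psi)=\frac1n\sum_{i=1}^n\ell(\Psi(\xi_i),y_i),\qquad\ell(v,y)=\min\{1,|v-y|_{(s)}\}.
\end{equation}
The \emph{risk} of $\Psi$ is $\int\ell(\Psi,\Phi)\,d\rho$.

\section{Theoretical Guarantees}
\label{sec:guarantees}
We give three kinds of guarantees:
\begin{enumerate}
\item \textbf{Approximation error (Theorems~\ref{thm:operator} and~\ref{thm:affine})}, uniformly over the inputs.
\item \textbf{Generalization error (Corollary~\ref{cor:gen})}, for any sampling distribution.
\item \textbf{Lower bounds (Theorem~\ref{thm:lower})} on measurements, network size and samples.
\end{enumerate}
The upper bounds rest on the following result, proved in Appendix~\ref{sec:proof-interp}.

\begin{theorem}
\label{thm:interp}
Let $\sigma_M=\sqrt{\min\{M,d\}}/M$. There is a universal constant $C_0$ such that, for all $d$, all $M\ge1$ and all $\phi\in\calM^s_L$,
\[
\sup_{\eta\in\calP}|I_M\phi(\eta)-\phi(\eta)|_{(s)}\le C_0L\,\sigma_M^{\,s}\le C_0L\,M^{-s/2}.
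\]
\end{theorem}

When $d\gg M$, every population used by $I_M$ is at $\ell^1$ distance almost $2$ from the uniform distribution. Lipschitz continuity alone therefore gives no such estimate.

\begin{corollary}
\label{cor:master}
Let $F,g\in\calM^1_L$ and $t\in[0,T]$. Then $V:=U(t,\cdot)-U(t,e_1)$ belongs to $\calM^1_C$. Hence $|I_MV(\eta)-V(\eta)|_\circ\le CM^{-1/2}$ for all $\eta\in\calP$ and $M\ge1$.
\end{corollary}

Our main theorem concerns the whole infinite-dimensional class of costs.

\begin{theorem}
\label{thm:operator}
Let Assumption~\ref{asmp:control} hold, and let $M=M_d(c\eps^{1/s})$. There is a network $\Psi$ of depth at most $(d/\eps)^C$ and size at most
\[
(d/\eps)^C\,\Lambda_d(c\eps^{1/s})\le d^{\,C'\eps^{-2/s}}
\]
such that, for all $t\in[0,T]$, $\eta\in\calP$ and $F,g\in\calM^s_L$,
\[
\big|\Psi(t,\eta,\calE_M(F,g))-\Phi(t,\eta,F,g)\big|_{(s)}\le\eps.
\]
With $d$ more outputs, the network also approximates $\mu(t)$ within $\eps$ in $\ell^1$.
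\end{theorem}

For affine families the network can read $\kappa$ directly, as in \cite{HCL}. For fully connected games, the exponent of $d$ then no longer depends on the accuracy.

\begin{theorem}
\label{thm:affine}
Let Assumption~\ref{asmp:control} hold. For every affine family in $\calM^s_L$ with $k$ parameters, there is a network with input $(t,\eta,\kappa)$ that has the accuracy and the depth bound of Theorem~\ref{thm:operator}, and whose size $S$ satisfies:
\begin{enumerate}
\item[(a)] $S\le(k+1)(d/\eps)^C\Lambda_d(c\eps^{1/s})$ in general;
\item[(b)] $S\le(k+1)^2d^C\exp(C\eps^{-2/s})$ if the game is fully connected;
\item[(c)] $S\le(k+1)(d/\eps)^C$ if every $F_\kappa$ and $g_\kappa$ is affine in the distribution.
\end{enumerate}
In each case the same architecture serves all the families concerned.
\end{theorem}

\begin{corollary}
\label{cor:gen}
Take an architecture from Theorem~\ref{thm:operator} or~\ref{thm:affine}, of size $S$, and any distribution $\rho$ on the corresponding inputs. Suppose that $|y_i-\Phi(\xi_i)|_{(s)}\le\eps$. Let $\widehat\Psi_n$ be a measurable minimizer of \eqref{eqn:loss} up to an error $\eps_{\rm opt}$. If $n\ge(d/\eps)^CS\log S$, the expected risk of $\widehat\Psi_n$ is at most $4\eps+\eps_{\rm opt}$.
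\end{corollary}

The lower bounds already hold with $F=0$. Given $\calK\subseteq\R^d$, a \emph{shift family} is an affine family of the form $g_\kappa=\kappa+g$, $\kappa\in\calK$. When $\calK=\{0\}$ it is a single game.

\begin{definition}
\label{def:hard}
Fix $t$ and $\calK$, and measure errors and risks at time $t$ in $|\cdot|_\circ$. A class $\calG$ of terminal costs with unique equilibria is \textbf{$(P,\eps)$-hard} if the following hold.
\begin{enumerate}
\item[(H1)] If some function of $\eta$ and of $n$ fixed linear functionals of $g$ is within $\eps$ of $\Phi(t,\eta,0,g)$ for all $\eta\in\calP$ and $g\in\calG$, then $n\ge P$.
\item[(H2)] If an architecture of size $S$ and depth $D$ can approximate within $\eps$ the flow map of each shift family in $\calG$, then $SD\log S\ge cP/d^2$. Moreover, there is one such family for which every network of accuracy $\eps$ has $(S+d)^4\ge cP/d^2$.
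\item[(H3)] There is a distribution $\rho$ such that every estimator that sees only $n\le P/2$ exact samples has expected risk greater than $\eps$ for some shift family in $\calG$.
\end{enumerate}
\end{definition}

By the \emph{quadratic dynamics} we mean the benchmark of \cite{HCL}, in which $\A_{xy}=[1,3]$ and $f_{xy}(a)=4(a-2)^2$ for all $x\ne y$. It is fully connected and satisfies Assumption~\ref{asmp:control} with $\lambda=8$.

\begin{theorem}
\label{thm:lower}
Let Assumption~\ref{asmp:control} hold and let $\eps\le c$. Consider two settings:
\begin{enumerate}
\item[(I)] any control cost with bounded total rates, any $t\in[0,T]$, and $\calK=\{0\}$;
\item[(II)] the quadratic dynamics with $d$ even, $t=T$, and $\calK=[-L/2,L/2]^d$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(a)] In (I), $\calM^s_L$ is $(P,\eps)$-hard with $P=c\,\eps\,\Lambda_d(C\eps^{1/s})$.
\item[(b)] In (II), if $d\ge\eps^{-2/s}$, then $\calM^s_L$ is $(P,\eps)$-hard with $P=\exp(c\eps^{-2/s})$.
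\item[(c)] Let $\calG$ consist of all $g$, monotone or not, that are bounded by $L$ and have Lipschitz constant at most $\min\{L,\lambda\}/4$ from $\ell^1$ to $\ell^\infty$. Picard iteration is a contraction for each $g\in\calG$, but $\calG$ is $(e^{cd},\eps)$-hard in both settings.
\item[(d)] If errors and risks are measured in $|\cdot|_\infty$, then $\calM^1_L$ is $(e^{cd},\eps)$-hard in both settings.
\end{enumerate}
\end{theorem}

For bounded total rates, Theorems~\ref{thm:operator} and~\ref{thm:lower}(a) identify the number of linear measurements as $\Lambda_d(\eps^{1/s})$, up to factors polynomial in $d/\eps$ and a constant rescaling of $\eps$. By Theorem~\ref{thm:affine}(a) and Corollary~\ref{cor:gen}, the same holds for the number of samples needed to learn a single game, and for the size of architectures of polynomial depth. For small $\eps$ and $d\ge\eps^{-3}$, each of these quantities is $d^{\Theta(\eps^{-2/s})}$.

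\begin{remark}
Since Theorem~\ref{thm:interp} is uniform in $d$, it also applies to continuous state spaces. Give $[0,1]^r$ the sup distance. Let $U(x,m)$ be Lasry--Lions monotone, bounded by $L$, and $L$-Lipschitz in $x$ and in the Wasserstein distance $W_1$. Move $x$ and $m$ to a $c\eps$-net with $d\le(C/\eps)^r$ points, on which $U$ defines an element of $\calM^1_L$. Then all differences $U(x,m)-U(x',m)$ are determined within $\eps$ by $\exp(Cr\eps^{-2}\log(1/\eps))$ fixed point values of $U$.
\end{remark}

\section{Examples}
\label{sec:examples}
\noindent\textbf{Example 1: Congestion on a Network.} Take a graph of bounded degree, with entropic control costs and rates in $[0,1]$ on its edges. The total rates are bounded. Admissible mean-field costs include local congestion $\phi_x(\eta)=h_x(\eta_x)$ and congestion of shared resources,
\[
\phi(\eta)=\int v\,h_v(\langle v,\eta\rangle)\,\pi(dv).
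\]
Here $\pi$ is any probability measure on $[0,1]^d$, and the functions $h_x,h_v$ are nondecreasing, bounded by $L$ and $L$-Lipschitz. One network of size $d^{\calO(\eps^{-2})}$ gives the equilibrium rates and flows of all these games to accuracy $\eps$. The term $h_v$ may have kinks, and $\pi$ may charge exponentially many resources.

\medskip
\noindent\textbf{Example 2: High-Dimensional Quadratic Models.} The quadratic family of \cite{HCL} has $F(\eta)=\eta$ and $g_\kappa(\eta)=\kappa+\eta$ with $\kappa\in[0,1]^d$. The bound in that paper asks for at least $\eps^{-(4d+8)}$ samples. By Theorem~\ref{thm:affine}(c) and Corollary~\ref{cor:gen} with $s=2$, our architecture needs only $(d/\eps)^C$ weights and samples for the full value function. If the two terms $\eta$ are replaced by arbitrary maps in $\calM^2_L$, Theorem~\ref{thm:affine}(b) gives $d^Ce^{C/\eps}$. Theorem~\ref{thm:lower}(b) shows that exponential growth in $1/\eps$ does occur for shift families in this class.

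The cybersecurity model in \cite{HCL} is not covered. Its transition rates depend on the distribution and its control cost is not strongly convex.

\section{Conclusion}
For separable, entropically convex control costs and monotone Lipschitz mean-field costs, the equilibrium can be learned at each fixed accuracy with a number of weights and samples polynomial in the number of states. For merely Lipschitz costs the right target is the discrete gradient of the value function. The additive constant does not affect any player's behavior, and it can be exponentially harder to learn.

We do not control the optimization error of gradient descent, and we have not optimized the polynomial factors. Non-separable control costs and transition rates that depend on the distribution remain open.

\begin{small}
\begin{thebibliography}{99}
\bibitem{HMC} M. Huang, R. Malham\'e and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.
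\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.
\bibitem{GMS} D. Gomes, J. Mohr and R. Souza. Continuous time finite state mean field games. \emph{Appl. Math. Optim.} 68, 2013.
\bibitem{BC} E. Bayraktar and A. Cohen. Analysis of a finite state many player game using its master equation. \emph{SIAM J. Control Optim.} 56, 2018.
\bibitem{CP} A. Cecchin and G. Pelino. Convergence, fluctuations and large deviations for finite state mean field games via the master equation. \emph{Stochastic Process. Appl.} 129, 2019.
\bibitem{CD} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.
\bibitem{HCL} W. Hofgard, A. Cohen and M. Lauri\`ere. Operator learning for families of finite-state mean-field games. arXiv:2602.13169.
\bibitem{LS} S. Lanthaler and A. Stuart. The parametric complexity of operator learning. arXiv:2306.15924.
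\bibitem{CLZ} A. Cohen, M. Lauri\`ere and E. Zell. Deep backward and Galerkin methods for the finite state master equation. arXiv:2403.04975.
\bibitem{FKY} D. Firoozi, A. Kratsios and X. Yang. Simultaneously solving infinitely many LQ mean field games in Hilbert spaces: the power of neural operators. arXiv:2510.20017.
\bibitem{HNW} A. Hinrichs, E. Novak and H. Wo\'zniakowski. The curse of dimensionality for the class of monotone functions and for the class of convex functions. \emph{J. Approx. Theory} 163, 2011.
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{LMM} R. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. \emph{ACM Conference on Electronic Commerce}, 2003.
\bibitem{CST} J.-F. Chassagneux, \L. Szpruch and A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. \emph{Ann. Appl. Probab.} 32, 2022.
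\bibitem{Minty} G. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 2002.
\bibitem{Perolat} J. P\'erolat et al. Scaling up mean field games with online mirror descent. arXiv:2103.00623.
\bibitem{IAA} N. Isobe, K. Abe and K. Ariu. Last iterate convergence in monotone mean field games. arXiv:2410.05127.
\bibitem{BEVZ} E. Bayraktar, I. Ekren, L. Vy and Z. Zhang. Primal--dual Kullback--Leibler Mirror-Prox for dynamic mean field games. arXiv:2611.21837.
\bibitem{GBDMO} A. Guillou, E. Boursier, A. Durmus, E. Moulines and A. Ocello. Mirror-Prox for episodic mean-field games: linear and last-iterate convergence. arXiv:2612.31259.
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\bibitem{Bremaud} P. Br\'emaud. \emph{Point Processes and Queues}. Springer, 1981.
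\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Schuett} C. Sch\"utt. Entropy numbers of diagonal operators between symmetric Banach spaces. \emph{J. Approx. Theory} 40, 1984.
\end{thebibliography}
\end{small}

\appendix

\section{Best Responses and Damped Picard Iteration}
\label{sec:picard}
Fix $\eta\in\calP$. Let $\tau$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$. A \emph{price} is a bounded measurable map $p:[0,T]\to\R^d$. It acts as a running cost for $t<T$ and as a terminal cost at $t=T$. For a price $p$ and a path $m$ in $\R^d$, set
\[
\|p\|_\circ=\int|p(t)|_\circ\,\tau(dt),\qquad\|m\|_1=\sup_t|m(t)|_1,\qquad\pair pm=\int\langle p(t),m(t)\rangle\,\tau(dt).
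\]
For paths $m,m'$ in $\calP$ we have $|\pair p{m-m'}|\le\|p\|_\circ\|m-m'\|_1$.

Let $\mathcal J(\alpha;p)$ be the cost of the control $\alpha$ under the price $p$. By the standard verification theorem, the value function $u^p$ solves $-\dot u=\calH(u)+p$ with $u(T)=p(T)$, and $\alpha^p=Q(u^p)$ is optimal. Let $\mu^p$ be the flow generated by $\alpha^p$ from $\eta$. Define the regret
\[
R(q,p):=\mathcal J(\alpha^q;p)-\mathcal J(\alpha^p;p)\ge0.
\]

\begin{lemma}
\label{lem:response}
For all prices $p,q$ and all $t\in[0,T]$,
\begin{gather}
|u^p(t)-u^q(t)|_{(s)}\le\int|p-q|_{(s)}\,d\tau,\label{eqn:comparison}\\
\|\mu^p-\mu^q\|_1^2\le\tfrac2\lambda R(q,p),\label{eqn:pinsker}\\
R(q,p)+R(p,q)=\pair{p-q}{\mu^q-\mu^p},\label{eqn:duality}\\
\|\mu^p-\mu^q\|_1\le\tfrac1\lambda\|p-q\|_\circ.\label{eqn:response}
\end{gather}
\end{lemma}

\begin{proof}
The costs of any control under $p$ and under $q$ differ by at most $\int|p-q|_\infty d\tau$. This gives \eqref{eqn:comparison} for $s=2$. Adding a time-dependent multiple of $\one$ to $p$ adds a multiple of $\one$ to $u^p(t)$, which gives the case $s=1$.

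Let $r_{xy}=u^p_y-u^p_x$. Differentiating $\langle u^p,\mu^q\rangle$ and integrating over $[0,T]$ gives
\[
R(q,p)=\int_0^T\sum_x\mu^q_x\sum_{y\ne x}\big[f_{xy}(\alpha^q_{xy})+\alpha^q_{xy}r_{xy}-H_{xy}(r_{xy})\big]dt.
\]
Fix $t,x,y$. Put $\varphi(a)=f_{xy}(a)+ar_{xy}$, $\omega(a)=a\log a$ and $a_0=\alpha^p_{xy}$. Since $a_0$ minimizes $\varphi$ and $\varphi-\lambda\omega$ is convex, for $a\in\A_{xy}$ and $\theta\in(0,1]$ we have
\[
\varphi(a)-\varphi(a_0)\ge\lambda\Big(\omega(a)-\omega(a_0)-\frac{\omega(a_0+\theta(a-a_0))-\omega(a_0)}\theta\Big).
\]
Let $\theta\to0$. We find that $a_0>0$ unless $\A_{xy}=\{0\}$, and that $\varphi(a)-\varphi(a_0)\ge\lambda(a\log(a/a_0)-a+a_0)$. Hence, omitting missing edges,
\[
\frac{R(q,p)}\lambda\ge\int_0^T\sum_x\mu^q_x\sum_{y\ne x}\Big(\alpha^q_{xy}\log\frac{\alpha^q_{xy}}{\alpha^p_{xy}}-\alpha^q_{xy}+\alpha^p_{xy}\Big)dt.
\]
By Girsanov's formula for jump processes \cite[Chapter VI]{Bremaud}, the right side is the relative entropy of the path law under $\alpha^q$ with respect to the path law under $\alpha^p$. Pinsker's inequality gives \eqref{eqn:pinsker}.

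Identity \eqref{eqn:duality} follows from $\mathcal J(\alpha^q;p)-\mathcal J(\alpha^q;q)=\pair{p-q}{\mu^q}$ and its counterpart for $\alpha^p$. With \eqref{eqn:pinsker}, it gives
\begin{equation}
\label{eqn:strong}
\lambda\|\mu^p-\mu^q\|_1^2\le\pair{p-q}{\mu^q-\mu^p},
\end{equation}
which implies \eqref{eqn:response}.
\end{proof}

Now let $F,g\in\calM^1_L$. For a path $m$ in $\calP$, let $\calF(m)$ be the price equal to $F(m(t))$ for $t<T$ and to $g(m(T))$ at $T$. With $\bar L=(1+T)L$,
\begin{equation}
\label{eqn:calF}
\pair{\calF(m)-\calF(m')}{m-m'}\ge0,\qquad\int|\calF(m)-\calF(m')|_\infty d\tau\le\bar L\|m-m'\|_1.
\end{equation}
Equilibria correspond to prices with $p=\calF(\mu^p)$. By \eqref{eqn:strong} and \eqref{eqn:calF} there is only one. We denote it by $p^*$, and its flow by $\mu^*$.

\begin{lemma}
\label{lem:iteration}
There are $h\in(0,1)$ and $C$, depending only on $\lambda$ and $\bar L$, with the following property. If $p_{j+1}=(1-h)p_j+hq_j$ and $\|q_j-\calF(\mu^{p_j})\|_\circ\le\delta$ for $0\le j<J$, then
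\[
\|p_J-p^*\|_\circ^2\le C(1-h/8)^J\|p_0-p^*\|_\circ^2+C\delta^2.
\]
\end{lemma}

\begin{proof}
Write $\mu_j=\mu^{p_j}$, $R_j=R(p^*,p_j)$ and $E_j=\|p_j-p^*\|_\circ^2$. Lemma~\ref{lem:response} gives
\begin{equation}
\label{eqn:Rj}
\tfrac\lambda2\|\mu_j-\mu^*\|_1^2\le R_j\le\pair{p_j-p^*}{\mu^*-\mu_j}\le E_j/\lambda.
\end{equation}
Use $\alpha^{p_{j+1}}$ as a competitor under the price $p_j$, and then apply \eqref{eqn:response}:
\[
R_{j+1}-R_j\le\pair{p_{j+1}-p_j}{\mu^*-\mu_{j+1}}\le h\pair{q_j-p_j}{\mu^*-\mu_j}+\frac{h^2}\lambda\|q_j-p_j\|_\circ^2.
\]
Split $q_j-p_j=(q_j-\calF(\mu_j))+(\calF(\mu_j)-\calF(\mu^*))+(p^*-p_j)$. By monotonicity, the middle term pairs nonpositively with $\mu^*-\mu_j$. So \eqref{eqn:Rj} yields
\[
\pair{q_j-p_j}{\mu^*-\mu_j}\le\delta\sqrt{2R_j/\lambda}-R_j\le\delta^2/\lambda-R_j/2.
\]
With $B=4\bar L^2/\lambda$ we also have $\|q_j-p^*\|_\circ^2\le2\delta^2+BR_j$. By convexity,
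\[
E_{j+1}\le(1-h)E_j+h(2\delta^2+BR_j).
\]
Set $W_j=E_j+4BR_j$. Then $\|q_j-p_j\|_\circ^2\le2W_j+4\delta^2$, and the estimates above combine to
\[
W_{j+1}\le(1-h/4+Ch^2)W_j+Ch\delta^2.
\]
Choose $h$ with $Ch\le1/8$, iterate, and use $W_0\le CE_0$.
\end{proof}

\section{Technical Proofs}
\label{sec:proofs}

\subsection{Proofs of the Interpolation Results}
\label{sec:proof-interp}
On $\{z\in\R_+^d:|z|_1\ge1/2\}$, the first two derivatives of $z\mapsto z/|z|_1$ are bounded in the $\ell^1$ operator norms by universal constants. Hence, if $\psi:\calP\to\R^d$ is bounded by $B$ and $B$-Lipschitz from $\ell^1$ to $\ell^\infty$, then $\widetilde\psi$ is $C_1B$-Lipschitz on $\R^d_+$, with $C_1$ universal. If $\phi\in\calM^2_L$, the partial derivatives of $\widetilde\phi$ are likewise $C_1L$-Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm:interp}]
Fix $\eta\in\calP$ and write $\sigma=\sigma_M\le1$. Round each $\eta_x$ independently to one of the two adjacent multiples of $1/M$, so that the resulting random vector $Z$ has mean $\eta$. Then $I_M\phi(\eta)=\E\widetilde\phi(Z)$. Since $\operatorname{Var}(MZ_x)\le\min\{1,M\eta_x\}$,
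\[
\sum_x\operatorname{Var}Z_x\le\sigma^2.
\]

Suppose first that $s=2$. Replace $\eta_x$ by $Z_x$ one coordinate at a time. The first-order Taylor term has mean zero, so each replacement changes the expectation by at most $C_1L\operatorname{Var}Z_x$ in $\ell^\infty$. Summing over $x$ proves the claim.

Now let $s=1$. For $\nu\in\calP$, let $G^\nu$ be the extension $\widetilde\psi$ of
\[
\psi(m)=\phi(m)-\phi(\nu)-\langle\phi(m)-\phi(\nu),\nu\rangle\one.
\]
With $K$ a universal multiple of $L$, we have for all $z,z'\in\R^d_+$ and $\nu,\nu'\in\calP$
\begin{equation}
\label{eqn:G}
\begin{gathered}
\langle G^\nu(z),z\rangle\ge0,\qquad\langle G^\nu(z),\nu\rangle=0,\\
|G^\nu(z)-G^{\nu'}(z')|_\infty\le K(|z-z'|_1+|\nu-\nu'|_1).
\end{gathered}
\end{equation}
The first property is monotonicity, because $\langle\psi(m),m\rangle=\langle\phi(m)-\phi(\nu),m-\nu\rangle$.

Fix $\zeta\in\R^d_+$, and let $Z^{(x)}$ be $Z$ with its $x$th coordinate replaced by $\eta_x$. Since $Z^{(x)}$ is independent of $Z_x$,
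\[
\E\big[G^\nu_x(Z+\zeta)(Z_x-\eta_x)\big]=\E\big[\big(G^\nu_x(Z+\zeta)-G^\nu_x(Z^{(x)}+\zeta)\big)(Z_x-\eta_x)\big]\le K\operatorname{Var}Z_x.
\]
Sum over $x$ and use the first two properties in \eqref{eqn:G}. This gives
\[
\langle\E G^\nu(Z+\zeta),\eta+\zeta-\nu\rangle\ge-K\sigma^2.
\]
Put $v=\E G^\eta(Z)$. By the third property,
\begin{equation}
\label{eqn:minty}
\langle v,\eta+\zeta-\nu\rangle\ge-K\sigma^2-K(|\zeta|_1+|\nu-\eta|_1)^2.
\end{equation}
The choice $\nu=\eta$, $\zeta=\sigma e_x$ gives $v_x\ge-2K\sigma$. Since $\langle v,\eta\rangle=0$, the choice $\nu=(1-\sigma)\eta+\sigma e_x$, $\zeta=0$ gives $v_x\le5K\sigma$. Thus $|v|_\infty\le5K\sigma$.

Finally, up to a multiple of $\one$,
\[
I_M\phi(\eta)-\phi(\eta)=v-\big(1-\E\chi(|Z|_1)\big)\phi(\eta).
\]
Chebyshev's inequality gives $1-\E\chi(|Z|_1)\le16\sigma^2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:master}]
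The constants in Appendix~\ref{sec:picard} remain valid for shorter horizons, so we may take $t=0$. For $i=1,2$, let $p_i,u_i,\mu_i$ be the equilibrium price, value function and flow from $\eta_i$. Let $\mu'$ be the flow of $\alpha^{p_2}$ from $\eta_1$. Markov kernels contract $\ell^1$, so $\|\mu'-\mu_2\|_1\le|\eta_1-\eta_2|_1$. Hence $\|p_2-\calF(\mu')\|_\circ\le\bar L|\eta_1-\eta_2|_1$.

Apply Lemma~\ref{lem:iteration} with initial law $\eta_1$ and with both sequences constant, equal to this price $p_2$. Letting $J\to\infty$ gives $\|p_1-p_2\|_\circ\le C|\eta_1-\eta_2|_1$. By \eqref{eqn:response}, $\|\mu_1-\mu_2\|_1\le C|\eta_1-\eta_2|_1$. Then \eqref{eqn:calF} and \eqref{eqn:comparison} give $|u_1(0)-u_2(0)|_\infty\le C|\eta_1-\eta_2|_1$. So $V$ is Lipschitz and bounded.

Using $\alpha^{p_1}$ as a competitor under $p_2$ gives $\langle u_1(0)-u_2(0),\eta_1\rangle\ge\pair{p_1-p_2}{\mu_1}$. Add the symmetric inequality and use \eqref{eqn:calF} to see that $V$ is monotone. Theorem~\ref{thm:interp} now applies.
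\end{proof}

\subsection{Proofs of Approximation and Generalization Guarantees}
We use three known facts, whose constants are universal.
\begin{enumerate}
\item[(F1)] Let $B\ge2$ and $\delta\le1/2$. The product of $r$ numbers in $[-B,B]$ can be computed within $\delta$ by a network of size $Cr^2\log(B/\delta)$. This follows by rescaling and iterating the multiplication network of \cite[Proposition 3]{Yar}.
\item[(F2)] A scalar architecture of size $S\ge2$ and depth $D$ has pseudodimension at most $CSD\log S$ \cite{BHLM}.
\item[(F3)] For a pointwise separable class of $[0,1]$-valued functions with pseudodimension at most $V\ge1$, the expected uniform deviation of empirical means over $n$ samples is at most $C\sqrt{V/n}$ \cite[Theorems 2.6.7 and 2.14.1]{VW}.
\end{enumerate}

Let $\delta\in(0,1/2]$ and $b\in(0,1]$. We call $\widehat\phi:[0,b]^d\to\R^d$ a \emph{$\delta$-surrogate} of $\phi$ if, for all $m\in[0,b]^d$ and $\nu\in\calP$,
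\begin{equation}
\label{eqn:surrogate}
|\widehat\phi(m)|_\infty\le K(1+|m|_1),\qquad|\widehat\phi(m)-\phi(\nu)|_{(s)}\le K(\delta+|m-\nu|_1).
\end{equation}
Here $K$ is a sufficiently large constant depending only on $L$.

A Lipschitz bound in $\ell^1$ is a Lipschitz bound in each coordinate separately, so multilinear interpolation preserves it. Thus $I_M\phi$ is bounded by $L$ and $C_1L$-Lipschitz on $\R^d_+$. For $M=M_d(\delta^{1/s})$ we have $\sigma_M^s\le\delta$. By Theorem~\ref{thm:interp},
\begin{equation}
\label{eqn:close}
\text{any map within $6\delta$ of $I_M\phi$ in $\ell^\infty$ on $[0,b]^d$ is a $\delta$-surrogate of $\phi\in\calM^s_L$.}
\end{equation}

\begin{proposition}
\label{prop:reduction}
Suppose that
\begin{equation}
\label{eqn:clip}
\int\sum_x(\mu^p_x(t)-b)_+\,\tau(dt)\le\delta\qquad\text{for all $\eta$ and all prices $p$.}
\end{equation}
There is a circuit of size at most $(d/\delta)^C$, made of network units and of gates that evaluate two maps $\widehat F,\widehat g$, with the following property. Whenever $\widehat F,\widehat g$ are $\delta$-surrogates of $F,g\in\calM^s_L$, its output $(\widehat u,\widehat\mu)$ on input $(t,\eta)$ satisfies $|\widehat u-u(t)|_{(s)}+|\widehat\mu-\mu(t)|_1\le C\delta$.
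\end{proposition}

\begin{proof}
Let $N=\lceil Cd^4/\delta\rceil$ with $C$ large, and let $\Delta t=T/N$, so that $d\bar a\Delta t\le1$. We first emulate the best response to a price $p$ that is constant on each $[t_i,t_{i+1})$ and satisfies $|p|_\infty\le3K$.

\emph{Step 1: HJB.} Since $u^p$ is a value function, $|u^p|_\infty\le Cd$, and hence $|\dot u^p|_\infty\le Cd^2$. The map $\calH$ is $2d\bar a$-Lipschitz in $\ell^\infty$. So the scheme $u_i=u_{i+1}+\Delta t(\calH(u_{i+1})+p(t_i))$, with $u_N=p(T)$, has local error $Cd^3/N^2$. Its step is order preserving and commutes with adding constants, so it is nonexpansive in $\ell^\infty$.

Replace each $H_{xy}$ and $\gamma_{xy}$ by its piecewise linear interpolant on a sufficiently large interval $[-Cd,Cd]$, with error at most $1/N$. Each interpolant is a network of size $CdN$. The replacement adds $Cd/N^2$ to the local error. By induction, the iterates stay in the range of interpolation and are within $Cd^3/N$ of $u^p(t_i)$.

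\emph{Step 2: KFP.} Let $\widehat Q_i$ be the rate matrix obtained from these iterates and the interpolants of $\gamma_{xy}$. Its off-diagonal entries lie in $[0,\bar a]$ and are within $Cd^3/N$ of those of $\alpha^p(t)$ on $[t_i,t_{i+1}]$. The matrix $I+\Delta t\,\widehat Q_i$ is stochastic. So the scheme $\mu_{i+1}=\mu_i(I+\Delta t\,\widehat Q_i)$ is nonexpansive in $\ell^1$, and its local error is $Cd^4/N^2$. Computing each product $\mu_{i,x}\widehat Q_{i,xy}$, $x\ne y$, within $1/N$ by (F1) adds $Cd^2/N^2$ to the local error. By induction, the iterates stay in $[-2,2]^d$ and are within $Cd^4/N\le\delta$ of $\mu^p(t)$ in $\ell^1$ on the adjacent time cells. Steps 1 and 2 use a network of size $(d/\delta)^C$.

\emph{Step 3: Iteration.} Run Algorithm~\ref{alg:main} with this network, with $h$ from Lemma~\ref{lem:iteration} and with $J=\lceil C\log(1/\delta)\rceil$. Clipping and damping are exact network operations. The clipped vectors have $|m_i|_1\le2$, so all prices are bounded by $3K$. Clipping is nonexpansive in $\ell^1$, so for $t\in[t_i,t_{i+1})$, and for $t=T$ with $i=N$,
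\[
|m_i-\mu^{p_j}(t)|_1\le\delta+\sum_x(\mu^{p_j}_x(t)-b)_+.
\]
By \eqref{eqn:surrogate} and \eqref{eqn:clip}, $\int|q_j-\calF(\mu^{p_j})|_{(s)}d\tau\le C\delta$ for every $j$. Lemma~\ref{lem:iteration} gives $\|p_J-p^*\|_\circ\le C\delta$. Then \eqref{eqn:response} and \eqref{eqn:calF} give $\int|q_J-p^*|_{(s)}d\tau\le C\delta$.

By \eqref{eqn:comparison} and \eqref{eqn:response}, the best response to $q_J$ is within $C\delta$ of the equilibrium. Steps 1 and 2 compute it at the grid times. Finally, interpolate linearly in $t$, using (F1) with accuracy $\delta/(dN)$ to multiply by the hat functions. This adds an error $C\delta$, since $u^{q_J}$ and $\mu^{q_J}$ are $Cd^2$-Lipschitz in time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:operator}]
Take $b=1$, so that \eqref{eqn:clip} is trivial. Let $\delta=c\eps$, $M=M_d(\delta^{1/s})$ and $\Lambda=\Lambda_d(\delta^{1/s})$. Each coordinate of each term in \eqref{eqn:interp} is a product of $d$ hat functions and of one rescaled entry of $\calE_M(F,g)$. Compute it within $\delta/\Lambda$ by (F1). By \eqref{eqn:close}, the sums are $\delta$-surrogates. Since $\log\Lambda\le d\log(2M+1)$, they have size $(d/\delta)^C\Lambda$ and depth $(d/\delta)^C$. Substitute them for the gates in Proposition~\ref{prop:reduction}. The second bound on the size follows from \eqref{eqn:growth}.
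\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
For (a), the vector $\calE_M(F_\kappa,g_\kappa)$ is affine in $\kappa$, so one layer of size $Cd(k+1)\Lambda$ computes it. For (c), take $b=1$ and use the surrogate $\sum_ym_y\phi(e_y)$. The values $\phi(e_y)$ are affine in $\kappa$, and we compute the products within $\delta/d$ by (F1).

For (b), take $\delta$ and $M\le2\delta^{-2/s}$ as above, and let $C_2$ be a large constant. If $d\le C_2\delta^{-2/s}$, then $\Lambda\le2^{d+2M}\le\exp(C\eps^{-2/s})$ and (a) suffices. Otherwise, set $b=\bar a/(\underline ad)$, so that $Mb\le1/2$. Under any control,
\[
\dot\mu_x\le\bar a(1-\mu_x)-\underline a(d-1)\mu_x\le-\underline ad(\mu_x-b).
\]
Hence $(\mu_x(t)-b)_+\le\eta_xe^{-\underline adt}$. The integral in \eqref{eqn:clip} is therefore at most $C/d\le\delta$.

It remains to build a small surrogate on $[0,b]^d$, which we do by importance sampling. On this box only $z\in\{0,1\}^d$ contribute to \eqref{eqn:interp}. The numbers $\pi_z=w_z(b\one)$ form a probability distribution on $\{0,1\}^d$, and
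\begin{equation}
\label{eqn:ratio}
0\le\frac{w_z(m)}{\pi_z}=\prod_{x:z_x=1}\frac{m_x}b\prod_{x:z_x=0}\frac{1-Mm_x}{1-Mb}\le e^{2Mbd}=e^{2M\bar a/\underline a}=:\Gamma.
\end{equation}
This ratio is affine in each coordinate, so it is $(\Gamma/b)$-Lipschitz in $\ell^1$ on the box. Draw $z^1,\dots,z^r$ independently from $\pi$, and put
\[
\widehat I\phi(m)=\frac1r\sum_{i=1}^r\frac{w_{z^i}(m)}{\pi_{z^i}}\,\widetilde\phi(z^i/M).
\]
This is an unbiased estimate of $I_M\phi(m)$, with summands bounded by $L\Gamma$.

All the maps $F_\kappa,g_\kappa$ lie in the sup-norm ball of radius $L$ of a linear space of dimension at most $2k+2$. This ball has a $(\delta/\Gamma)$-net with at most $(1+2L\Gamma/\delta)^{2k+2}$ points. The box has a $\delta b/(L\Gamma)$-net in $\ell^1$ with at most $(1+dL\Gamma/\delta)^d$ points. Take
\[
r=\big\lceil C\Gamma^2\delta^{-2}(d+k)\log(d\Gamma/\delta)\big\rceil.
\]
By Hoeffding's inequality and a union bound, some choice of the $z^i$ gives $|\widehat I\phi(m)-I_M\phi(m)|_\infty\le\delta$ at all pairs of net points. Moving $m$ or $\phi$ to its net changes each of the two terms by at most $\delta$. So the error is at most $5\delta$ on the whole box and the whole ball.

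Each $\widetilde\phi(z^i/M)$ is affine in $\kappa$. Each factor in \eqref{eqn:ratio} is an affine function of one coordinate with values in $[0,2]$. By (F1) and \eqref{eqn:close}, we obtain $\delta$-surrogates of depth $(d/\delta)^C$ and size $r(k+1)(d/\delta)^C$. Only their weights depend on the family. Since $\Gamma\le\exp(C\eps^{-2/s})$, Proposition~\ref{prop:reduction} gives (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Maxima and minima are exact network operations. So $\ell(\Psi(\xi),y)$ is computed by an architecture of size $C(S+d)$ and depth $(d/\eps)^C$. Let $\calL(\Psi)=\E\,\ell(\Psi(\xi),y)$. By (F2), (F3) and the choice of $n$, we have $\E\sup_\Psi|\calL(\Psi)-\calL_n(\Psi)|\le\eps$. The network constructed above has $\calL_n\le2\eps$, so $\E\calL(\widehat\Psi_n)\le3\eps+\eps_{\rm opt}$. Since $\ell$ satisfies the triangle inequality, replacing $y$ by $\Phi(\xi)$ adds at most $\eps$.
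\end{proof}

\subsection{Proofs of the Lower Bounds}
Throughout, $F=0$. We perturb the terminal cost near the terminal distributions of many test equilibria. The first lemma shows that each equilibrium reacts to its own perturbation and to no other.

\begin{lemma}
\label{lem:bumps}
Let $g_0$ be a terminal cost, and let $(\eta_j,\kappa_j)\in\calP\times\calK$ for $j=1,\dots,P$. Let $\nu_j$ be the terminal distribution of the equilibrium with data $(\eta_j,\kappa_j+g_0)$. Let $\psi_j:\calP\to\R^d$ be such that the sets $B_j=\{\psi_j\ne0\}$ are disjoint and $|\psi_j(\nu_j)|_\circ\ge\beta>0$. For $\theta\in[-1,1]^P$, put $g_\theta=g_0+\sum_j\theta_j\psi_j$. Assume that every $\kappa+g_\theta$ with $\kappa\in\calK$ is $L$-Lipschitz and lies in a class $\calG$ with unique equilibria.

If $t=T$, or if the total rates are bounded, then $\calG$ is $(P,\eps)$-hard for $\eps\le\min\{c\beta,1/8\}$.
\end{lemma}

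\begin{proof}
Let $u^\theta_j$ be the value function for the data $(\eta_j,\kappa_j+g_\theta)$. Consider the equilibrium for $(\eta_j,\kappa_j+g_0+\theta_j\psi_j)$, with terminal distribution $\nu$. If $\nu\notin B_j$, it is also an equilibrium for $\kappa_j+g_0$. Then $\nu=\nu_j\in B_j$, a contradiction. So $\nu\in B_j$, where the other perturbations vanish. By uniqueness, $u^\theta_j$ depends on $\theta$ only through $\theta_j$.

Let $v=u^\theta_j(T)-u^0_j(T)=g_\theta(\nu)-g_0(\nu_j)$. By \eqref{eqn:response}, $|\nu-\nu_j|_1\le|v|_\circ/\lambda$. Therefore
\[
|\theta_j|\beta\le|g_\theta(\nu_j)-g_0(\nu_j)|_\circ\le(1+L/\lambda)|v|_\circ.
\]
If the total rates are bounded, $\calH$ is $2A$-Lipschitz in $\ell^\infty$ and is unchanged by adding constants to $u$. Gronwall's inequality then gives $|v|_\circ\le e^{2AT}|u^\theta_j(t)-u^0_j(t)|_\circ$. In either case,
\begin{equation}
\label{eqn:gap}
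|u^\theta_j(t)-u^0_j(t)|_\circ\ge8\eps\qquad\text{whenever }|\theta_j|=1.
\end{equation}

(H1) Fewer than $P$ linear functionals vanish simultaneously on some $\sum_j\theta_j\psi_j$ with $|\theta|_\infty=1$. Choose $j$ with $|\theta_j|=1$. The costs $\kappa_j+g_\theta$ and $\kappa_j+g_0$ have the same measurements, so \eqref{eqn:gap} rules out accuracy $\eps$.

(H2) Restrict to $\theta\in\{0,1\}^P$. By \eqref{eqn:gap}, for each $j$ there is a pair $(x,y)$ such that switching $\theta_j$ from $0$ to $1$ increases $u_y(t)-u_x(t)$ by at least $16\eps$. One pair serves at least $P/d^2$ indices. The difference of these two outputs of the architecture then pseudo-shatters the corresponding inputs, and (F2) gives the first claim. For the second, every network of size at most $S$ can be realized on the complete acyclic graph with $S$ hidden units. That architecture has size $C(S+d)^2$ and depth $S+1$. Apply the same argument to it, with $S$ the largest size required by any of the $2^P$ families.

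(H3) Let $\rho$ be uniform on the points $(t,\eta_j,\kappa_j)$, and let $\theta$ be uniform on $\{0,1\}^P$. Each point is missed by the sample with probability at least $1-n/P\ge1/2$. In that case $\theta_j$ is independent of the data, and by \eqref{eqn:gap} the conditional expected loss at that point is at least $4\eps$. So the risk averaged over $\theta$ is at least $2\eps$.
\end{proof}

The next lemma is a form of the classical estimate for the Euclidean entropy of the $\ell^1$ ball \cite{Schuett}. We prove it in the normalization \eqref{eqn:Lambda}.

\begin{lemma}
\label{lem:packing}
For $\sigma\in(0,1]$, the simplex contains at least $\sigma\Lambda_d(\sigma)/513$ points at mutual Euclidean distance at least $\sigma/512$.
\end{lemma}

\begin{proof}
Let $M=M_d(\sigma)$, $m=\min\{M,d\}$, $a=d/m\ge1$ and $N=256M$. For $n\ge m$,
\[
\binom{d+2n}d\Big/\binom{d+n}d=\prod_{j=n+1}^{2n}\Big(1+\frac dj\Big)\ge\Big(1+\frac d{2n}\Big)^n\ge\Big(1+\frac a2\Big)^m.
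\]
Apply this seven times, starting from $n=2M$, and note that $(1+a/2)^7\ge(3/2)^5(1+a)\ge2e(1+a)$. The set $\{z\in\N^d:|z|_1=N\}$ thus has cardinality
\[
\frac d{N+d}\binom{d+N}d\ge\frac d{N+d}\,\Lambda_d(\sigma)\,(2e(1+a))^m.
\]
An $\ell^1$ ball of radius $m$ in $\mathbb Z^d$ has at most $2^m\binom{d+m}m\le(2e(1+a))^m$ points. So a maximal subset with mutual $\ell^1$ distances greater than $m$ has at least $\frac d{N+d}\Lambda_d(\sigma)$ points. Integer vectors satisfy $|z|_2^2\ge|z|_1$. After division by $N$, the Euclidean distances are therefore at least $\sigma_M/256$. Finally, $M\le2\min\{\sigma^{-2},\sqrt d/\sigma\}$ gives $\sigma_M\ge\sigma/2$ and $d/(N+d)\ge\sigma/513$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: Monotone perturbations.} Partition $[d]$ into at least two nonempty blocks, and let $\Pi$ be the matrix that sums a vector over each block. It contracts $\ell^1$, and $\Pi^\top$ preserves $|\cdot|_\infty$ and $|\cdot|_\circ$. Set $g_0(m)=\frac L4\Pi^\top\Pi m$. Suppose that the points $\Pi\nu_j$ are at mutual Euclidean distance at least $2r$, with $r\le1$. Define
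\[
h_j(z)=r^s\Big(1-\frac{|z-\Pi\nu_j|_2^2}{r^2}\Big)_+^2,\qquad\psi_j(m)=\frac L{64}\,h_j(\Pi m)\,\Pi^\top(e_1-e_2).
\]
The sets $\{h_j\ne0\}$ are disjoint. So for $\theta\in[-1,1]^P$, the function $h_\theta=\sum_j\theta_jh_j$ is bounded by $1$ and is $2$-Lipschitz in $\ell^2$. When $s=2$, its gradient is $8$-Lipschitz. It follows that $z\mapsto z+\frac1{16}h_\theta(z)(e_1-e_2)$ is monotone, and so is
\[
g_\theta(m)=\tfrac L4\Pi^\top\big(\Pi m+\tfrac1{16}h_\theta(\Pi m)(e_1-e_2)\big).
\]
Since $|\cdot|_2\le|\cdot|_1$, the same bounds give $\kappa+g_\theta\in\calM^s_L$ for $|\kappa|_\infty\le L/2$. Lemma~\ref{lem:bumps} applies with $\beta=Lr^s/64$.

\emph{Step 2: Part (a).} Use singleton blocks and $\kappa_j=0$. The symmetric matrix $W_{xy}=\bar a_{xy}+\bar a_{yx}$, with $W_{xx}=0$, has row sums at most $A$. So its norm on every $\ell^q$ is at most $A$. For $(u,\mu),(u',\mu')\in\R^d\times\calP$, let $\zeta_x=|u_x-u_x'|+|\mu_x-\mu_x'|$. Then
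\[
|\calH(u)_x-\calH(u')_x|+|(\mu Q(u))_x-(\mu'Q(u'))_x|\le C\sum_yW_{xy}(\zeta_x+\zeta_y).
\]
Thus the vector field in \eqref{eqn:mfg} is $C$-Lipschitz in $\ell^1$ and in $\ell^2$. At time $T$, the $j$th equilibrium equals $(g_0(\nu_j),\nu_j)$. Gronwall's inequality, applied backward from $T$, gives
\begin{equation}
\label{eqn:backward}
|\eta_i-\eta_j|_q\le C|\nu_i-\nu_j|_q,\qquad q=1,2,
\end{equation}
both for $g_0(m)=Lm/4$ and for $g_0=0$. Take the $\eta_j$ from Lemma~\ref{lem:packing}. Step 1 then applies with $r=c\sigma$. The choice $\sigma=C\eps^{1/s}$, which is at most $1$ for small $\eps$, proves (a).

\emph{Step 3: Part (b).} For the quadratic dynamics, $\gamma_{xy}(r)=2-r/8$ and $H_{xy}(r)=2r-r^2/16$ when $|r|\le8$. Let $v\in\{\pm1\}^d$ have sum zero, and let $\beta_0=\min\{1,L/4\}$. Consider the best response to the terminal cost $\beta_0v$, starting from the uniform distribution. It has the form $u=\bar u\one+\Delta v/2$ and $\mu=(\one-\varrho v)/d$, with scalar functions $\bar u,\Delta,\varrho$. Substitution gives
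\[
\dot\Delta=2d\Delta,\quad\Delta(T)=2\beta_0,\qquad\dot\varrho=-2d\varrho+d\Delta/8,\quad\varrho(0)=0.
\]
Hence $\varrho_T:=\varrho(T)=\frac{\beta_0}{16}(1-e^{-4dT})\ge c$. Put $\nu=(\one-\varrho_Tv)/d$ and $\kappa=\beta_0v-g_0(\nu)\in\calK$. Then this best response is the equilibrium for the cost $\kappa+g_0$, and its terminal distribution is $\nu$.

Let $1\le n\le d/2$. Split both halves of $[d]$ in the same way into $n$ blocks of size at least $d/(4n)$. By the Gilbert--Varshamov bound, there are at least $e^{n/8}$ vectors in $\{\pm1\}^n$ at mutual Hamming distance at least $n/4$. Each defines a vector $v_j$ with sum zero: use its signs on the blocks of the first half, and the opposite signs on the second half. The corresponding points satisfy $|\Pi\nu_i-\Pi\nu_j|_2\ge\varrho_T/(4\sqrt n)$. Step 1, with $r=\varrho_T/(8\sqrt n)$ and $n=\lfloor c\eps^{-2/s}\rfloor$, proves (b).

\emph{Step 4: Parts (c) and (d).} By \eqref{eqn:response}, for every $g$ in the class of (c), the Picard map on terminal distributions is a contraction in $\ell^1$ with ratio at most $1/4$. In particular, equilibria are unique.

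Take $g_0=0$ and $n=\lfloor d/2\rfloor$. Construct $P\ge e^{n/8}$ sign vectors $v_j$ as in Step 3, using the first $2n$ states as singleton blocks. In setting (II), choose $\eta_j$ and $\kappa_j$ as in Step 3, which gives $|\nu_i-\nu_j|_1\ge\varrho_T/2$. In setting (I), let $\eta_j$ be uniform on $\{x:(v_j)_x=1\}$. Then $|\eta_i-\eta_j|_1\ge1/2$, and \eqref{eqn:backward} applies. In both settings, $|\nu_i-\nu_j|_1\ge2r$ for a constant $r\in(0,1]$. Define
\[
\psi_j(m)=\tfrac14\min\{L,\lambda\}\,(r-|m-\nu_j|_1)_+\,w.
\]
For $w=e_1-e_2$, every $\kappa+g_\theta$ lies in the class of (c), and Lemma~\ref{lem:bumps} proves (c).

For $w=\one$, every $\kappa+g_\theta$ lies in $\calM^1_L$, with equality in the monotonicity inequality. The perturbation does not change the equilibrium flow, and it adds $\frac14\min\{L,\lambda\}\,r\theta_j\one$ to the $j$th value function. Hence \eqref{eqn:gap} holds in $|\cdot|_\infty$ for $\eps\le c$. The proofs of (H1)--(H3) then apply unchanged, with a single coordinate in place of a difference of coordinates in (H2). This proves (d).
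\end{proof}

\end{document}
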